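# Which Regularizers Allow a Stochastic Proximal Method to Descend with a Fixed Batch Size?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method SR2 of Lakhmiri, Orban and Lodi computes a proximal step from a mini-batch gradient and keeps it only if the true objective decreases enough. Its analysis requires the batch to grow whenever the gradient is too inaccurate. We ask for which regularizers this growth is needed. Call a point a trap if no batch yields a descent step from it. In dimension three or more, we show that nonstationary traps are absent for almost every gradient exactly when the directional derivative of the regularizer is finite on a subspace, infinite elsewhere, and bounded above on that subspace by a linear function. Thus $\ell_0$, $\ell_p^p$ with $p<1$, and the rank are harmless, whereas $\ell_1$, the nuclear norm and cardinality constraints are not. We also find the exact noise level at which the method can fail to reach accuracy $\epsilon$, for convex and for general regularizers. For $\ell_0$ and $\ell_p^p$, one sample per iteration suffices at every accuracy.

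## 1 Introduction

We study the regularized finite sum
$$\min_x\ F(x):=f(x)+\mathcal R(x),\qquad f(x):=\frac1N\sum_{i=1}^N f_i(x),\tag{1}$$
where $f$ is smooth and $\mathcal R$ may be nonconvex and extended-valued. SR2 [10] combines sampled gradients with an acceptance test on the exact value of $F$, with threshold $\eta$.

Suppose that $\mathcal R=0$ and $\nabla f(x)\ne0$. The batch gradients average to $\nabla f(x)$, so one of them gives a descent direction, however large the noise is. A lenient test and repeated draws can then take the place of a larger batch. We ask which regularizers preserve this property. Our contributions are

1. a classification of the regularizers that create nonstationary traps (Theorem 1);
2. the exact worst-case residual at which SR2 can stop when the batch gradient has variance $\nu^2$ (Theorems 2 and 3), which is $\nu/(1-\eta)$ in general, $\nu/(2(1-\eta))$ for convex $\mathcal R$, and $\nu\sqrt{\eta/(1-\eta)}$ for regularizers that are differentiable along a subspace;
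3. complexity bounds that hold all the way to the first two thresholds (Theorem 4), and an $\mathcal O(\epsilon^{-4})$ bound for $\ell_0$ and $\ell_p^p$ with batches of size one and monotone iterates (Theorem 5).

### 1.1 Background and related work

Proximal stochastic gradient methods usually accept every step. For convex $\mathcal R$, Davis and Drusvyatskiy [5] obtain nearly stationary points with one sample per iteration. For lower semi-continuous $\mathcal R$, Xu, Jin and Yang [14] use $\mathcal O(\epsilon^{-4})$ samples in batches of order $\epsilon^{-2}$. Gao, Rodomanov and Stich [6] show that the residual of the plain method can remain at the noise level, and that momentum removes this floor. Their example has a quadratic regularizer and no acceptance test, so it is unrelated to the traps studied here.

Analyses of adaptive methods impose accuracy conditions on the gradient. Cartis and Scheinberg [4] require accuracy in norm with sufficient probability. Adaptive sampling enlarges the batch until a test is passed [3, 13]. SR2, a stochastic version of the method R2 [1], requires accuracy along the step [10, Assumption 3]. These conditions are sufficient. To our knowledge, it has not been determined for which regularizers some such condition is necessary.

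Three older ideas are related to our answer. Direct search can stall at a kink because the cone of descent directions is narrow [9]. Upper-$C^1$ functions are known to suit descent methods [11]. Finally, Lemma 4 is a relative of the Blaschke–Kakutani characterization of ellipsoids [2, 8], which also fails in the plane. We prove that lemma directly.

### 1.2 Motivation and proposed approach

Theorem 2 of [10] states that SR2 can have finitely many successes only at a stationary point. Its proof averages the sampled optimality conditions, using the convexity of the Fréchet subdifferential. It needs Assumption 3 of [10] to ensure that every short nonzero step is accepted.

Without that assumption, a step can be nonzero and still go uphill. The step is a nonlinear function of the sampled gradient, and this can happen for all batches at once. We let the step size tend to zero, which turns the question into one about positively homogeneous functions and their cones.

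**Organization.** Section 2 recalls SR2 and Section 3 describes its limiting steps. Section 4 contains the main results, Section 5 applies them to common regularizers, and Section 6 concludes.

**Notation.** The norm is Euclidean and $P_V$ is the orthogonal projection onto $V$. We write $\hat\partial$ for the Fréchet subdifferential and $K^\circ$ for the polar of a cone $K$. A batch $\xi$ is a uniformly drawn subset of $\{1,\dots,N\}$ of fixed size $b$, and $\mathbb E$ averages over $\xi$. At a point $x$ we set
$$u:=-\frac1b\sum_{i\in\xi}\nabla f_i(x),\qquad v:=-\nabla f(x)=\mathbb Eu,\qquad e:=u-v .$$
The number $\nu^2$ is an upper bound on $\mathbb E\|e\|^2$ at the points considered.

## 2 Overview of SR2

**Assumption 1.** Each $f_i$ is differentiable and $\nabla f$ is $L$-Lipschitz. The function $\mathcal R$ is proper, lower semi-continuous and prox-bounded, and it is finite at the starting point $x_0$.

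Given $x$ and $\sigma>0$, SR2 draws a fresh batch and computes a step $s$ that attains
$$M_\sigma(u):=\max_s\ \Big\{\langle u,s\rangle+\mathcal R(x)-\mathcal R(x+s)-\tfrac\sigma2\|s\|^2\Big\}\ \ge0 .$$
The predicted and actual decreases are
$$\Delta\psi:=\langle u,s\rangle+\mathcal R(x)-\mathcal R(x+s)=M_\sigma(u)+\tfrac\sigma2\|s\|^2,\qquad \Delta F:=F(x)-F(x+s).$$
The iteration is a success, and $x$ is replaced by $x+s$, if $s\neq0$ and $\rho:=\Delta F/\Delta\psi\ge\eta$. Here $\eta\in[0,1)$ is the parameter $\eta_1$ of [10]. After any other iteration, $\sigma$ is multiplied by at least $\gamma_1>1$.

We keep $b$ fixed and omit the line of the algorithm that discards inaccurate batches. That line only replaces steps by zero, so it removes no trap. Smoothness of $f$ gives
$$\big|\Delta F-\Delta\psi+\langle e,s\rangle\big|\le\tfrac L2\|s\|^2.\tag{2}$$

As in [1], we measure stationarity by the model decrease, scaled as
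$$\chi_\sigma(x):=\sqrt{2\sigma M_\sigma(v)}.$$
This equals $\|\nabla f(x)\|$ when $\mathcal R=0$. In general, let $s'$ be the step for $v$ and $2\sigma$. Then $M_\sigma(v)\ge\frac\sigma2\|s'\|^2$, so $\|s'\|\le\chi_\sigma(x)/\sigma$. The optimality condition for $s'$ gives $\operatorname{dist}(0,\hat\partial F(x+s'))\le(2+L/\sigma)\chi_\sigma(x)$.

## 3 Traps and limiting steps

**Definition 3.1.** A point $x$ is a *trap* if, for all sufficiently large $\sigma$ and every batch, every step is either zero or increases $F$. The trap is *spurious* if $0\notin\hat\partial F(x)$.

If SR2 reaches a trap with $\sigma$ large enough, it stays there forever, whatever the value of $\eta$. We fix $x\in\operatorname{dom}\mathcal R$ and assume that $\mathcal R$ has a directional derivative there.

**Assumption 2.** As $\sigma\to\infty$, the functions $h_\sigma(w):=\sigma\big(\mathcal R(x+w/\sigma)-\mathcal R(x)\big)$ epi-converge to a function $h$ that never takes the value $-\infty$.

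This holds if $\mathcal R$ is convex or semialgebraic and $\hat\partial\mathcal R(x)\neq\emptyset$. It also holds if $\mathcal R$ is locally Lipschitz and directionally differentiable.

The function $h$ is lower semi-continuous and positively homogeneous, with $h(0)=0$. Hence $h\ge-\kappa\|\cdot\|$ for some $\kappa\geq0$. Define
$$V:=\operatorname{span}\operatorname{dom}h,\qquad S(u):=\max_{\|w\|\le1}\{\langle u,w\rangle-h(w)\},\qquad C:=\{u: S(u)=0\}.$$
The function $S$ is convex and continuous, and $C=\hat\partial\mathcal R(x)$ [12, Exercise 8.4]. We call $S(v)$ the *residual*. It is the steepest rate of descent of $F$ at $x$, and it vanishes exactly when $x$ is stationary.

The *limiting steps* are the elements of
$$D(u):=\operatorname*{argmax}_d\ \{\langle u,d\rangle-h(d)-\tfrac12\|d\|^2\}.$$
Maximizing along rays shows that
$$\|d\|=S(u)\quad\text{and}\quad\langle u,d\rangle-h(d)=\|d\|^2\qquad\text{for all }d\in D(u).\tag{3}$$
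The map $D$ is locally bounded and has a closed graph.

**Lemma 1.** *Let Assumptions 1 and 2 hold, fix $u$, and let $s$ be any steps computed from $u$ as $\sigma\to\infty$. Then $\sigma s$ is bounded. Along any subsequence on which $\sigma s\to d$, we have $d\in D(u)$ and*
$$\sigma\Delta\psi\to\|d\|^2,\qquad\sigma\Delta F\to\|d\|^2-\langle e,d\rangle=\langle v,d\rangle-h(d).$$
*If $u\in\operatorname{int}C$, then $s=0$ for all large $\sigma$.*

*Proof.* Comparison with the zero step gives
$$\tfrac\sigma2\|s\|^2\le\langle u,s\rangle+\mathcal R(x)-\mathcal R(x+s).\tag{4}$$
Prox-boundedness bounds $\mathcal R$ below by a quadratic, so $s\to0$. Epi-convergence and compactness of the sphere give $\mathcal R(x+s)-\mathcal R(x)\ge-(\kappa+1)\|s\|$ for small $s$. By (4), $\sigma s$ is bounded.

The vector $\sigma s$ minimizes $h_\sigma-\langle u,\cdot\rangle+\frac12\|\cdot\|^2$. Epi-convergence therefore gives $d\in D(u)$ and convergence of the minimal values, so $h_\sigma(\sigma s)\to h(d)$. The two limits now follow from (2) and (3).

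If $u\in\operatorname{int}C$, then $h\ge\langle u,\cdot\rangle+c\|\cdot\|$ for some $c>0$. The right-hand side of (4) is then negative for small $s\ne0$, which forces $s=0$. ∎

Lemma 1 identifies a set of batch gradients that cannot produce descent:
$$B(v):=\operatorname{int}C\ \cup\ \{u:\ \langle v,d\rangle<h(d)\text{ for all }d\in D(u)\}.$$
By (3), the inequality can be written $\langle u-v,d\rangle>\|d\|^2$. The relation $u\in B(v)$ is therefore open in the pair $(u,v)$. It depends only on $P_Vu$ and $P_Vv$.

**Definition 3.2.** We say that $\mathcal R$ is *superdifferentiable along a subspace* at $x$ if there is $c\in V$ with $h(w)\le\langle c,w\rangle$ for all $w\in V$. In particular, $\operatorname{dom}h=V$. If equality holds on $V$, we say that $\mathcal R$ is *differentiable along a subspace*.

## 4 Convergence analysis

We first determine when spurious traps exist. The next lemma reduces their construction to a question about convex hulls.

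**Lemma 2.** *Suppose that $v_0\notin C$ and $v_0\in\operatorname{conv}B(v_0)$. Let $v$ be close to $v_0$, let $N$ be large, and let $f$ be any $L$-smooth function with $-\nabla f(x)=v$. Then $f$ is an average of $N$ functions, each differing from $f$ by a linear term, for which $x$ is a spurious trap. This can be arranged for $b=1$, and also for $b=N-1$.*

*Proof.* Write $v_0$ as a convex combination of points of $B(v_0)$. Round the weights to multiples of $1/N$, repeat the points accordingly, and translate them so that their mean is $v$. By openness, we obtain $u_1,\dots,u_N\in B(v)$ with mean $v$, and $v\notin C$.

For $b=1$, take $f_i=f-\langle u_i-v,\cdot\rangle$. For $b=N-1$, take $f_i=f+(N-1)\langle u_i-v,\cdot\rangle$. In both cases the possible values of $u$ are $u_1,\dots,u_N$, and Lemma 1 applies to each of them. ∎

In the next two lemmas we work inside $V$. The first treats kinks of $\mathcal R$, and the second treats constraints.

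**Lemma 3.** *Suppose that $\dim V\ge2$, that $\operatorname{dom}h$ is dense in $V$, and that $h$ has no linear majorant on $V$. Then some $v\notin C$ satisfies $v\in\operatorname{conv}B(v)$.*

*Proof.* We first show that $h(w)>\langle v,w\rangle$ implies $v+\mu w\in B(v)$ for large $\mu$. We may assume $\|w\|=1$. Put $u=v+\mu w$. Density of $\operatorname{dom}h$ gives $\liminf_{\mu\to\infty}S(u)/\mu\ge1$. For $d\in D(u)$ and $\hat d=d/\|d\|$, we have
$$S(u)=\langle u,\hat d\rangle-h(\hat d)\le\mu\langle w,\hat d\rangle+\|v\|+\kappa .$$
Hence $\hat d\to w$, and lower semi-continuity gives $h(\hat d)>\langle v,\hat d\rangle$ for large $\mu$.

It thus suffices to find $v\notin C$ and $w_1,\dots,w_m$ with
$$\sum_kw_k=0,\qquad h(w_k)>\langle v,w_k\rangle\quad\text{for all }k.$$
Indeed, the points $v+\mu w_k$ then lie in $B(v)$ and have mean $v$.

Suppose that $h(w)+h(-w)>0$ for some $w$. Choose $v$ with $-h(-w)<\langle v,w\rangle<h(w)$, and add to it a large multiple of a nonzero vector orthogonal to $w$. Since $\operatorname{dom}h$ is dense, the result lies outside $C$. The pair $\pm w$ has the required properties.

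Otherwise $h$ is finite and $h(w)+h(-w)\le0$ for all $w$. Then $C=\emptyset$, because $c\in C$ would force $h=\langle c,\cdot\rangle$. Let
$$\bar h(w):=\sup\Big\{\sum_kh(w_k):\ \sum_kw_k=w\Big\}.$$
If $\bar h(0)\le0$, then $h(w)\le\bar h(w)\le-h(-w)$. In that case $\bar h$ is finite, concave and positively homogeneous, so it has a linear majorant, which is excluded. Hence there are $w_1,\dots,w_m$ with $\sum w_k=0$ and $\sum h(w_k)>0$. Take $m$ minimal.

Every linear relation among the $w_k$ is a multiple of $\sum w_k=0$. If not, there is $a\ne0$ with $\sum a_k=0$, $\sum a_kw_k=0$ and $\sum a_kh(w_k)\ge0$. Replacing $w_k$ by $(1+ta_k)w_k$ and increasing $t$ until a factor vanishes would give a shorter family. We can therefore solve the equations
$$\langle v,w_k\rangle=h(w_k)-\frac1m\sum_jh(w_j),\qquad k=1,\dots,m,$$
whose right-hand sides sum to zero. This $v$ is as required. ∎

For a closed cone $K$, let $\Pi(u)$ be the set of points of $K$ nearest to $u$. When $h$ is the indicator of $K$, we have $D=\Pi$ and $C=K^\circ$, and $B(v)$ becomes the open cone
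$$B_K(v):=\operatorname{int}K^\circ\cup\{u:\ \langle v,q\rangle<0\text{ for all }q\in\Pi(u)\}.$$

**Lemma 4.** *Let $\dim V\ge3$, and let $K\ne V$ be a closed cone that spans $V$. Then some $v\notin K^\circ$ satisfies $v\in\operatorname{conv}B_K(v)$.*

*Proof.* Suppose not. For every $v\notin K^\circ$, the convex hull of $B_K(v)$ is then a proper convex cone. As $B_K(v)$ is open, it lies in an open half-space $\{u:\langle\zeta(v),u\rangle<0\}$ with $\|\zeta(v)\|=1$.

*Step 1: the projection has linear sign patterns.* Let $G$ be the set of $u$ for which $\Pi(u)$ is a single nonzero point $\pi(u)$. It contains $K\setminus\{0\}$. The set $\Pi(u)$ is contained in the subdifferential of the finite convex function $u\mapsto\max_{q\in K}\{\langle u,q\rangle-\frac12\|q\|^2\}$. Hence $G\cup K^\circ$ has full measure.

By Fubini's theorem, almost every $v$ satisfies $\langle v,\pi(u)\rangle\ne0$ for almost every $u\in G$. Take such a $v$ with $\pm v\notin K^\circ$. This is possible because $K$ contains two independent vectors. Then $B_K(v)\cup B_K(-v)$ has full measure, which forces $\zeta(-v)=-\zeta(v)$.

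The two half-spaces are thus disjoint. Both contain $\operatorname{int}K^\circ$, which must be empty. So $K^\circ$ is a null set, $G$ has full measure, and almost every $v$ satisfies
$$\operatorname{sign}\langle\zeta(v),u\rangle=\operatorname{sign}\langle v,\pi(u)\rangle\qquad\text{for all }u\in G\text{ with }\langle v,\pi(u)\rangle\ne0.\tag{5}$$

*Step 2: choice of a direction.* Pick $u_0\in G\setminus K$ and put $q_0=\pi(u_0)$. By (3), the nonzero vector $u_0-q_0$ is orthogonal to $q_0$. Extend $q_0$ to a basis $q_0,q_1,\dots$ of $V$ contained in $K$, and write $u_0=\sum_ka_kq_k$. The set $J:=\{k\ge1:a_k\ne0\}$ is nonempty.

Choose $v_0\perp q_0$ with $a_k\langle v_0,q_k\rangle>0$ for all $k\in J$. These conditions define a nonempty open subset of $q_0^\perp$. By Fubini's theorem in $q_0^\perp$, we may also require $\langle v_0,\pi(u)\rangle\ne0$ for almost every $u$ with $\pi(u)\notin\mathbb Rq_0$.

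Let $\zeta^\pm$ be cluster points of $\zeta(v)$ as $v\to v_0$ along vectors that satisfy (5) and $\pm\langle v,q_0\rangle>0$. For $u\in G$, passing to the limit in (5) gives
$$\langle\zeta^\pm,u\rangle\langle v_0,\pi(u)\rangle\ge0,\qquad\text{and}\qquad\pm t\langle\zeta^\pm,u\rangle\ge0\ \text{ if }\pi(u)=tq_0.\tag{6}$$

*Step 3: the two limits agree.* If $\zeta^+\ne\zeta^-$, the open wedge $W:=\{u:\langle\zeta^+,u\rangle>0>\langle\zeta^-,u\rangle\}$ is nonempty. By (6) and the choice of $v_0$, for almost every $u\in W$ the point $\pi(u)$ is a positive multiple of $q_0$. For these $u$, and hence for all $u$ in the closure of $W$, (3) gives
$$\langle u,q_0\rangle/\|q_0\|\ge\max\{0,\langle u,q\rangle\}\qquad\text{for every unit vector }q\in K.$$
Since $\dim V\ge3$, there is $w\ne0$ orthogonal to both $\zeta^+$ and $\zeta^-$, and $\pm w$ lie in the closure of $W$. The inequality yields $\langle w,q_0\rangle=0$ and then $w\perp K$. This contradicts $\operatorname{span}K=V$. Hence $\zeta^+=\zeta^-=:\zeta$.

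*Step 4: contradiction.* The second part of (6), applied to $q_0$ and $u_0$, gives $\langle\zeta,q_0\rangle=\langle\zeta,u_0\rangle=0$. Let $k\in J$. As $u\to q_k$ in $G$, we have $\pi(u)\to q_k$. The first part of (6) then gives $a_k\langle\zeta,u\rangle\ge0$ on a dense subset of a neighborhood of $q_k$. Since $\zeta\neq0$, it follows that $a_k\langle\zeta,q_k\rangle>0$. Summing over $J$ gives $\langle\zeta,u_0\rangle>0$, a contradiction. ∎

We can now classify the regularizers.

**Theorem 1.** *Let Assumptions 1 and 2 hold at $x$.*

*(a) Suppose that $\mathcal R$ is superdifferentiable along a subspace at $x$, with majorant $c$, and that $r:=\|P_Vv-c\|>0$. Then, for every finite sum and every batch size, some batch satisfies*
$$\liminf_{\sigma\to\infty}\rho\ \ge\ 1-\frac{\nu}{\sqrt{\nu^2+r^2}}\ >0 .$$
*Thus $x$ can be a trap only if $P_Vv=c$. If $\mathcal R$ is differentiable along a subspace, $x$ is never a spurious trap.*

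*(b) Suppose that $\mathcal R$ is not superdifferentiable along a subspace at $x$, and that $\dim V\ge3$. Then there is a nonempty open set of gradients $\nabla f(x)$ for each of which $x$ is a spurious trap of some finite sum. One may take $b=1$, or $b=N-1$ with any large $N$.*

*Proof.* (a) Let $\nu_V^2:=\mathbb E\|P_Ve\|^2\le\nu^2$. Since $\mathbb E\|P_Vu-c\|^2=r^2+\nu_V^2$, some batch satisfies
$$\|P_Ve\|^2\le\frac{\nu_V^2}{r^2+\nu_V^2}\,\|P_Vu-c\|^2.$$
For this batch $P_Vu\ne c$, since otherwise the left-hand side would equal $r^2>0$. The majorant gives $S(u)\ge\|P_Vu-c\|$. By Lemma 1, every cluster value of $\rho$ has the form $1-\langle e,d\rangle/\|d\|^2$, which is at least $1-\|P_Ve\|/S(u)$. This proves the bound. If $h$ is linear on $V$, then $P_Vv=c$ means that $x$ is stationary.

(b) By Lemma 2, it suffices to find one $v\notin C$ with $v\in\operatorname{conv}B(v)$. Let $K$ be the closure of $\operatorname{dom}h$. If $K=V$, Lemma 3 applies.

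Otherwise, Lemma 4 gives $v\notin K^\circ$ that is a convex combination of finitely many points $u\in B_K(v)$. For large $\mu$ we have $\mu v\notin C$. It remains to check that $\mu u\in B(\mu v)$ for each of these points.

If $u\in\operatorname{int}K^\circ$, then $\langle u,w\rangle\le-c\|w\|$ on $K$ for some $c>0$. Together with $h\ge-\kappa\|\cdot\|$, this gives $\mu u\in\operatorname{int}C$ for large $\mu$.

In the other case, let $d\in D(\mu u)$. The vector $q=d/\mu$ stays bounded and maximizes $\langle u,q\rangle-h(q)/\mu-\frac12\|q\|^2$. Since $h\ge-\kappa\|\cdot\|$ and $\operatorname{dom}h$ is dense in $K$, its cluster points belong to $\Pi(u)$. For large $\mu$, therefore,
$$\langle\mu v,d\rangle-h(d)\le\mu^2\big(\langle v,q\rangle+\kappa\|q\|/\mu\big)<0.\qquad∎$$

The condition $\dim V\ge3$ cannot be dropped. Let $\mathcal R$ be the indicator of the two coordinate axes of $\mathbb R^2$, let $x=0$, and let $v_1,v_2>0$. Some batch has $u_1+u_2>0$. Its largest entry in absolute value is positive, so it gives descent. By symmetry, no gradient off the axes produces a trap, although $\operatorname{dom}h$ is not a subspace.

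We next ask how far from stationarity SR2 can stop. The following result is the counterpart of [10, Theorem 2] for a fixed batch size.

**Theorem 2.** *Let Assumption 1 hold, and let Assumption 2 hold at every iterate. With probability one, if SR2 has finitely many successes, its final iterate satisfies*
$$S(v)\le\begin{cases}\dfrac{\nu}{1-\eta}&\text{in all cases},\\[2mm] \dfrac{\nu}{2(1-\eta)}&\text{if }h\text{ is convex},\\[2mm] \nu\sqrt{\dfrac{\eta}{1-\eta}}&\text{if }\mathcal R\text{ is differentiable along a subspace}.\end{cases}$$

*Proof.* After the last success, $\sigma\to\infty$ and $\Delta F\le\eta\Delta\psi$ at every iteration. With probability one, each batch is drawn infinitely often. Lemma 1 therefore assigns to each batch a vector $d\in D(u)$ with
$$(1-\eta)\|d\|^2\le\langle e,d\rangle.\tag{7}$$
This gives $(1-\eta)S(u)\le\|e\|$. The first bound follows from $S(v)\le\mathbb ES(u)$.

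If $h$ is convex, it is the support function of $C$. Then $S=\operatorname{dist}(\cdot,C)$, and $u-d$ is the projection of $u$ onto $C$. Let $\bar d=\mathbb Ed$ and $\omega^2=\mathbb E\|d-\bar d\|^2$. Since $C$ is convex, $v-\bar d\in C$, so $S(v)\le\|\bar d\|$. Averaging (7) and using $\mathbb Ee=0$ gives $(1-\eta)(\|\bar d\|^2+\omega^2)\le\nu\omega$. Hence
$$\|\bar d\|^2\le\frac{\nu\omega}{1-\eta}-\omega^2\le\frac{\nu^2}{4(1-\eta)^2}.$$

In the last case $d=P_Vu-c$, and the average of (7) reads $(1-\eta)(S(v)^2+\nu_V^2)\le\nu_V^2$. ∎

All three constants are optimal, and no rule for choosing $\sigma$ improves them.

**Theorem 3.** *Let $1\le b<N$, $\nu>0$ and $0\le\eta\le\frac12$. Let $r>0$ be smaller than one of the three bounds in Theorem 2. Then there is a problem in the corresponding class, with $f$ strongly convex, $F$ bounded below and $\mathbb E\|e\|^2=\nu^2$, such that at $x=0$:*

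- *every step is rejected, for every batch and every $\sigma>0$;*
- *$S(v)=\chi_\sigma(0)=r$ for every $\sigma>0$.*

*In the second class, $\mathcal R$ itself is convex.*

*Proof.* Write $x=(z,\tau)\in\mathbb R^{N-1}\times\mathbb R$. Let $a_1,\dots,a_N$ be the vertices of a regular simplex centered at the origin. The means of any $b$ distinct vertices all have the same nonzero norm, which we scale to $\nu$. Set
$$f_i(x)=\tfrac12\|x\|^2-r\tau-\langle a_i,z\rangle .$$
At $x=0$ we have $v=(0,r)$ and $u=(a,r)$ with $\|a\|=\nu$.

Each regularizer below is positively homogeneous. Thus $h=\mathcal R$, $\chi_\sigma(0)=S(v)$, and $d:=\sigma s\in D(u)$ for every $\sigma$. Because $f$ is strictly convex, $\rho<1-\langle e,d\rangle/\|d\|^2$ whenever $d\neq0$.

For the third bound, take $\mathcal R=0$. Then $d=u$ and $\rho<r^2/(r^2+\nu^2)<\eta$.

For the second, let $m=\nu/(2(1-\eta))\le\nu$ and $\mathcal R=(\nu-m)\|z\|$. Then $d=(ma/\nu,r)$. Since $r<m$,
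$$\rho<1-\frac{m\nu}{m^2+r^2}<1-\frac{\nu}{2m}=\eta .$$

For the first, let $\beta=\min\{r,\eta\nu/(1-\eta)\}$. Put $\mathcal R=-\beta\|z\|$ on $\{\tau=0\}$, $\mathcal R=0$ on $\{z=0\}$, and $\mathcal R=+\infty$ elsewhere. Since $\nu+\beta>r$, we have $d=((\nu+\beta)a/\nu,0)$ and $\rho<\beta/(\nu+\beta)\le\eta$.

In each case $S(v)=r$. ∎

We now turn to complexity. Frequent rejections can make $\sum_t1/\sigma_t$ finite under the geometric update, even when $\mathcal R=0$. This effect is unrelated to the regularizer, so from here on **we hold $\sigma$ fixed** and keep the acceptance test. We assume that
$$\Delta_0:=F(x_0)-\inf F<\infty,\qquad\theta:=1-\eta-L/\sigma>0 .$$

Let $\Gamma:=\Delta F-\eta\Delta\psi$. An iteration decreases $F$ by at least $\Gamma$, whether its step is accepted or rejected. Consequently, if $\mathbb E\Gamma\ge\delta>0$ at every iterate before a stopping time, that time has expectation at most $\Delta_0/\delta$. By (2) and $\Delta\psi\ge\frac\sigma2\|s\|^2$,
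$$\Gamma\ \ge\ \theta\Delta\psi-\langle e,s\rangle\ \ge\ \theta M_\sigma(u)-\frac{\|e\|^2}{2\theta\sigma}.\tag{8}$$

**Theorem 4.** *Let Assumption 1 hold.*

*(a) If $\nu<\theta\epsilon$, the expected number of iterations until $\chi_\sigma(x_t)\le\epsilon$ is at most*
$$\frac{2\sigma\Delta_0}{\theta\epsilon^2-\nu^2/\theta}.$$

*(b) If $\mathcal R$ is convex and $\nu<2\theta\epsilon$, the expected number of iterations until $\chi_{\sigma/2}(x_t)\le\epsilon$ is at most*
$$\frac{\sigma\Delta_0}{\theta\epsilon^2-\nu^2/(4\theta)}.$$

*Proof.* (a) The function $M_\sigma$ is a supremum of affine functions of $u$, so $\mathbb EM_\sigma(u)\ge M_\sigma(v)$. By (8), $2\sigma\mathbb E\Gamma\ge\theta\chi_\sigma(x)^2-\nu^2/\theta$.

(b) Let $d=\sigma s$, with mean $\bar d$ and variance $\omega^2$. Since $u-d\in\partial\mathcal R(x+s)$, every $s'$ satisfies
$$\mathcal R(x+s')\ge\mathcal R(x)+\langle u-d,s'\rangle-\Delta\psi+\|d\|^2/\sigma .$$
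Average this inequality and insert it in the definition of $M_{\sigma/2}(v)$. We obtain
$$\chi_{\sigma/2}(x)^2=\sigma M_{\sigma/2}(v)\le\sigma\mathbb E\Delta\psi-\mathbb E\|d\|^2+\|\bar d\|^2=\sigma\mathbb E\Delta\psi-\omega^2 .$$
The first inequality in (8) then gives
$$\sigma\mathbb E\Gamma\ge\theta\big(\chi_{\sigma/2}(x)^2+\omega^2\big)-\nu\omega\ge\theta\chi_{\sigma/2}(x)^2-\frac{\nu^2}{4\theta}.\qquad∎$$

Since $\theta\to1-\eta$ as $\sigma\to\infty$, Theorems 3 and 4 match.

**Corollary 1.** *Let $\eta\le\frac12$. For convex regularizers, the critical noise level for accuracy $\epsilon$ is $\nu=2(1-\eta)\epsilon$. Below it, every sufficiently large fixed $\sigma$ reaches that accuracy in finite expected time. Above it, there is a problem on which no sequence of values of $\sigma$ reaches it. For general regularizers, the critical level is $\nu=(1-\eta)\epsilon$.*

For the nonconvex sparsity penalties, a small enough $\eta$ compensates for any amount of noise.

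**Theorem 5.** *Let Assumption 1 hold with $\mathcal R(x)=\lambda\sum_j|x_j|^p$, where $\lambda>0$, $0\le p<1$, and $p=0$ stands for $\lambda\|x\|_0$. Suppose that $\|\nabla f_i\|_\infty\le H$ on $\{F\le F(x_0)\}$ for all $i$, and let $0<\epsilon\le H$. There is $\bar\sigma$, depending only on $\lambda$, $p$, $H$ and $x_0$, with the following property. If*
$$\sigma\ge\bar\sigma\qquad\text{and}\qquad\eta+\frac L\sigma\le\frac{\epsilon^2}{8(\epsilon^2+\nu^2)},$$
*then, for any batch size, the expected number of iterations until $\operatorname{dist}(0,\hat\partial F(x_t))\le\epsilon$ is at most $4\sigma\Delta_0/\epsilon^2$.*

*Proof.* Let $y\neq0$ minimize $\frac\sigma2(y-w)^2+\lambda|y|^p$ over $\mathbb R$. The first-order condition and comparison with $y=0$ give the standard bounds
$$|w|\ge|y|\ge m_\sigma:=\big(2\lambda(1-p)/\sigma\big)^{1/(2-p)}.$$
Since $\sigma m_\sigma\to\infty$, we can choose $\bar\sigma$ so that, for $\sigma\ge\bar\sigma$, both $m_\sigma$ and the nonzero entries of $x_0$ are at least $3H/\sigma$ in absolute value. The nonzero entries of every iterate then have the same property, and zero entries remain zero.

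Fix an iterate $x$ with support $I$ and $\operatorname{dist}(0,\hat\partial F(x))>\epsilon$. For $j\in I$, let $c_j^0$ be the derivative of $\lambda|\cdot|^p$ at $x_j$, and let $c_j$ be its projection onto $[-2H,2H]$. Put $r=\|v_I-c\|$. If $c=c^0$, then $r=\operatorname{dist}(0,\hat\partial F(x))$. Otherwise $r\ge H$. In both cases $r\ge\epsilon$.

Consider the trial vector $s'=(u_I-c)/\sigma$, extended by zero. It satisfies $|s_j'|\le3H/\sigma\le|x_j|$ on $I$. Concavity on each half-line gives
$$\lambda|x_j+s_j'|^p-\lambda|x_j|^p\le c_j^0s_j'\le c_js_j'.$$
The last inequality holds because $s_j'$ and $c_j$ have opposite signs whenever $c_j\ne c_j^0$. Therefore $2\sigma M_\sigma(u)\ge\|u_I-c\|^2$.

The actual step is supported in $I$, so (8) holds with $e_I$ in place of $e$. Using $\mathbb E\|u_I-c\|^2=r^2+\mathbb E\|e_I\|^2$, we obtain
$$2\sigma\mathbb E\Gamma\ge\theta r^2-(\theta^{-1}-\theta)\nu^2 .$$
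Our parameters satisfy $\theta\ge\frac78$ and $(\theta^{-1}-\theta)\nu^2\le\frac{15}7(1-\theta)\nu^2\le\frac{15}{56}\epsilon^2$. Hence $\mathbb E\Gamma\ge\epsilon^2/(4\sigma)$. ∎

Take $b=1$, $\eta\le\epsilon^2/(16(\epsilon^2+\nu^2))$ and $\sigma=\max\{\bar\sigma,\,16L(1+\nu^2/\epsilon^2)\}$. Theorem 5 then uses $\mathcal O(\epsilon^{-4})$ sampled gradients and as many exact evaluations of $F$. The number of gradients has the same order as in [14], but no batches are needed and $F$ never increases.

## 5 Examples

### 5.1 Common regularizers

The table applies Theorem 1 when the ambient dimension $n$ is at least three.

| Regularizer and point | Form of $h$ | Spurious traps |
|---|---|---|
| $\ell_0$, $\ell_p^p$ with $p<1$, or rank, at any point | linear on a subspace, infinite elsewhere | none |
| $\ell_1$, SCAD or MCP, at a point with a zero entry | finite, convex, nonlinear | open set of gradients |
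| Nuclear norm, at a rank-deficient matrix | finite, convex, nonlinear | open set of gradients |
| Constraint $x\ge0$, on the boundary | indicator of a proper convex cone | open set of gradients |
| Constraint $\lVert x\rVert_0\le k<n$, at a point with $\lVert x\rVert_0<k$ | indicator of a union of subspaces | open set of gradients |

A convex, positively homogeneous function that lies below a linear function on a subspace is linear there. So a finite convex regularizer is free of spurious traps only if it is differentiable everywhere.

The value $\eta=7.5\cdot10^{-4}$ is used in [10]. For it, the worst residual in Theorem 2 is about $0.027\nu$ for the first row of the table and $0.50\nu$ over convex regularizers. Closing this gap requires a batch variance about $330$ times smaller.

### 5.2 A trap that is reached in one step

Let $x=(z,\tau)\in\mathbb R^2$, $N=2$, $b=1$ and $T>2\lambda$. Take
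$$f_\pm(x)=\tfrac12(\tau-T)^2\pm2\lambda z,\qquad\mathcal R=\lambda\|x\|_1 .$$
The unique minimizer is $(0,T-\lambda)$. Write $r=T-\lambda-\tau$, and suppose that $0<r<\lambda$.

At $(0,\tau)$ the two possible steps are $(\mp\lambda,r)/\sigma$, and both satisfy $\Delta F<(r^2-\lambda^2)/\sigma<0$. Every such point is a spurious trap, for every $\sigma$. Since $\nu=2\lambda$, the residual $r$ ranges up to $\nu/2$.

Now start at $(z,\tau)$ with $\lambda/\sigma_0<z<3\lambda/\sigma_0$ and $\sigma_0>1$. The sample $f_+$ sends $z$ to zero and $r$ to $(1-1/\sigma_0)r$, with
$$\Delta\psi=3\lambda z+r^2/\sigma_0,\qquad\Delta F\ge\lambda z+r^2/(2\sigma_0)\ge\Delta\psi/3 .$$
If $\eta\le\frac13$, this step is accepted. From an open set of starting points, SR2 thus stops forever at a nonstationary point with probability at least $\frac12$. The thresholding that produces an exact zero is what places the iterate in the trap.

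## 6 Conclusion

In dimension at least three, an exact acceptance test with a fixed batch size is generically free of spurious traps exactly for regularizers that are superdifferentiable along a subspace. Convex nonsmooth regularizers fail this condition. For them, the worst-case residual is $\nu/2$ even when every decrease is accepted, so a batch condition such as that of [10] cannot be removed. For $\ell_0$ and $\ell_p^p$, a single sample and a small threshold reach any accuracy.

Our results concern the ratio computed with the exact objective, as in the algorithm analyzed in [10]. The implementation reported there uses a sampled ratio, which we do not cover. Theorem 1 is local, and it does not give global convergence for every superdifferentiable regularizer. The complexity bounds hold $\sigma$ fixed and use $L$ to choose it. An adaptive rule with the same thresholds remains to be found.
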